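# When Local Efficient Sets Are Global in Convex Multi-objective Simulation Optimization on Integer Lattices

Claude

*Autonomous unpublished manuscript*

Local solvers for multi-objective simulation optimization (MOSO) on integer lattices converge to a local efficient set, while decision-makers want the global one. We give convexity conditions under which the two are exactly the same. Suppose that each objective in $q$ variables is linear or has Hessian close to a positive multiple of one positive definite matrix with condition number $\kappa$, that not all are linear, and that the feasible set is a box whose bounds do not bind. Then every local efficient set for neighborhoods of radius $36q\sqrt{\kappa}$ is the global efficient set. This radius does not depend on the number of objectives, their linear terms, or the size of the efficient set. No such radius makes local efficient *points* globally efficient. On sufficiently fine lattices and away from the boundary, the result extends to any smooth strongly convex performance measure traded against linear costs. For arbitrary strongly convex quadratics with bounded condition numbers, a bounded radius suffices if and only if $q\le 2$, or $q=3$ and there are two objectives. Under our curvature conditions, with no linear objectives and sub-Gaussian noise, we also give an algorithm that with high probability retains the entire global efficient set while simulating only neighbors of nearly efficient points.

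*Key words:* multi-objective simulation optimization, local efficient set, connectedness, integer lattice

## 1. Introduction

Many simulation models have integer decision variables, such as staffing or stock levels, and several conflicting performance measures (Hunter et al. 2019). Optimizing such a model means solving

$$\text{Problem } M_d:\quad \text{minimize}_{x\in\mathcal X}\ \ g(x)=\big(\mathbb E[G_1(x,\xi)],\ldots,\mathbb E[G_d(x,\xi)]\big),$$

where $\mathcal X\subseteq\mathbb Z^q$, $d\ge2$, and $g$ is observed only through simulation. The solution is the global efficient set $\mathcal E$.

Because $\mathcal X$ is usually too large to simulate exhaustively, MO-COMPASS (Li et al. 2015) and R-PERLE and R-MinRLE (Cooper et al. 2020) seek a *local efficient set*. This is a set of mutually non-dominated points that dominates every other feasible point within distance $a$ of it. Cooper et al. obtain global convergence only under their Assumption 6, which postulates that every local weakly efficient point is globally efficient and that the local efficient set is unique.

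They also report a curious fact about their convex Test Problem A. It has local efficient points outside $\mathcal E$, yet $\mathcal E$ is its only local efficient set. We show that this is an instance of a general local-to-global principle, and we identify where the principle fails.

### 1.1. Challenges in Passing from Local to Global Efficiency

On a continuous domain, convexity makes local solutions global. On a lattice, three difficulties arise.

**C.1** *No fixed radius makes local efficient points efficient.* Let $g_1(x)=\|x\|^2$ and $g_2(x)=\|x-np\|^2$ on $\mathbb Z^2$, where $p=(1,\sqrt2)$. At $x=np/2+u$, a step $v$ changes the objectives by $\pm np^\top v+2u^\top v+\|v\|^2$. Since $p^\top v\ne0$, for each fixed $a$ all lattice points in a disc of radius proportional to $n$ are locally efficient. However, efficient points lie within $O(\sqrt n)$ of the segment $[0,np]$, because a more distant point is dominated by its rounded projection. Thus Assumption 6 fails for all large $n$.

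**C.2** *Scalarization does not remove the difficulty.* Weighted sums miss the unsupported efficient points. The $\varepsilon$-constraint method reaches them, but its subproblems are integer programs. The neighborhoods that certify optimality in such programs depend on the constraint coefficients (Graver 1975, Scarf 1986).

**C.3** *Discrete efficient sets can be disconnected.* A search that expands only non-dominated points need not reach an efficient point whose neighbors are all dominated.

### 1.2. Existing Results on Local and Global Efficient Sets

Connectedness is classical for continuous convex problems (Naccache 1978); see Hieu (2026) for a recent result. In combinatorial optimization, local efficient sets appear as Pareto local optimum sets (Paquete et al. 2007), and most connectedness results are negative. Counterexamples are known for shortest path, spanning tree, assignment, and knapsack problems (Ehrgott and Klamroth 1997, Gorski et al. 2011).

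The closest positive results we know concern two objectives, one of which is linear with binary coefficients. The other is linear on a matroid (Gorski et al. 2023) or $M^\natural$-convex (Fukuda et al. 2025). In these problems every efficient point is supported. We allow arbitrary real linear terms, any number of objectives, and unsupported points.

Global algorithms for explicitly given integer problems use generating functions (De Loera et al. 2009) or branch and bound (De Santis and Eichfelder 2021). Recent global guarantees in MOSO use designs that fill the feasible set (Ondes and Hunter 2025). None of these results says that a locally certified set is global.

### 1.3. Overview of Contributions and Solution Approach

1. If the Hessians are nearly constant and nearly proportional, with linear objectives allowed, and box constraints do not bind, then $\mathcal E$ is the only local efficient set for $a\ge36q\sqrt\kappa$ (Theorem 1). On fine lattices, the Hessians may vary from point to point (Theorem 2).
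2. For strongly convex quadratics with unrelated Hessians of bounded condition number, a bounded radius suffices exactly when $q\le2$ or $(q,d)=(3,2)$ (Theorem 3).
3. The default radius $a=1$ suffices for separable convex objectives on a finite planar box. For quadratics with a common Hessian and generic, widely separated minimizers, it misses only a vanishing fraction of $\mathcal E$ (Theorem 4).
4. When the radius suffices, the local convergence theorem of Cooper et al. becomes a global one (Corollary 1). Under the conditions of Theorem 1, with no linear objectives and sub-Gaussian noise, we also obtain a finite-sample global guarantee (Theorem 5).

The main idea is as follows. Suppose $x$ is efficient and both $x+v$ and $x+v'$ almost dominate it. If $v$ and $v'$ formed an obtuse angle in the Hessian metric, then the lattice point $x+v+v'$ would dominate $x$. So the long steps that threaten $x$ point roughly the same way, and one short move relieves all of these threats at once.

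For a single quadratic, this observation is the classical fact that triangles in a lattice Delaunay polytope are not obtuse, a case of the hypermetric inequalities (Deza and Laurent 1997). We show that it survives taking a maximum over objectives, and we prove a quantitative form of it.

### 1.4. Organization

Optimality concepts and the problem statement are in §2, and §3 introduces closed sets. The algorithm is listed in §4, and the results are stated in §5. Proofs are in the Appendices.

### 1.5. Notation and Terminology

The Euclidean norm and its operator norm are $\|\cdot\|$, the coordinate vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. For vectors, $u\leqq v$ and $u<v$ are componentwise, and $u\le v$ means $u\leqq v$ and $u\ne v$. The semidefinite order is $\preceq$. A *box* in $\mathbb Z^q$ is a product of possibly unbounded integer intervals. The set of lattice points within distance $a$ of $\mathcal A$ is $\mathcal N_a(\mathcal A)$.

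## 2. Problem Context: Preliminaries for Local and Global Efficiency

### 2.1. Optimality Concepts

A point $y$ *weakly dominates*, *dominates*, or *strictly dominates* $x$ if $g(y)\leqq g(x)$, $g(y)\le g(x)$, or $g(y)<g(x)$, respectively. The set $\mathcal E$ consists of the feasible points that no feasible point dominates, and $\mathcal E^{\rm w}$ of those that no feasible point strictly dominates. We write $\mathcal E^\circ$ for the efficient set of $g$ on all of $\mathbb Z^q$. The following is equivalent to Definitions 5 and 6 of Cooper et al. (2020).

**Definition 1.** A nonempty set $\mathcal L\subseteq\mathcal X$ is an *$\mathcal N_a$-local efficient set* if no member dominates another and each feasible point of $\mathcal N_a(\mathcal L)\setminus\mathcal L$ is dominated by a member. It is an *$\mathcal N_a$-local weakly efficient set* if no member strictly dominates another and each such point is weakly dominated by a member.

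Notice that an efficient point in the neighborhood of a local efficient set must belong to that set.

### 2.2. Problem Statement

Call a radius $a$ *exact* for a problem if $\mathcal E$ is its only $\mathcal N_a$-local efficient set. We seek exact radii that stay bounded as the feasible set and the efficient set grow.

## 3. Solution Context: Level Sets and Closed Sets

Fix a weighted sum $\varphi=\sum_k\lambda_kg_k$ with nonnegative weights, and let $\mathcal S(\tau)=\{x\in\mathbb R^q:\varphi(x)\le\tau\}$. A point that weakly dominates a member of $\mathcal S(\tau)$ is itself a member. Hence, if $\mathcal S(\tau)$ is bounded, each of its lattice points is weakly dominated by a point of $\mathcal E^\circ\cap\mathcal S(\tau)$.

**Definition 2.** A set $\mathcal W\subseteq\mathcal X$ is *$a$-closed up to level $\tau$* if it meets $\mathcal S(\tau)$ and every feasible point of $\mathcal N_a(\mathcal W)\cap\mathcal S(\tau)$ is weakly dominated by a member of $\mathcal W$.

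Both kinds of sets in Definition 1 are $a$-closed up to every level whose level set they meet.

## 4. The OLE Algorithm for Many Objectives

Ordered Local Enumeration (OLE) explores neighborhoods as the RLE crawler of Cooper et al. does, with two changes. It processes points in increasing order of one objective, as label-setting methods do (Martins 1984). It also discards a point only if the point is dominated by more than the sampling tolerance. Below, $\bar G(x)$ is the average of $m$ replications at $x$.

> **Algorithm 1:** $\hat{\mathcal A}=\mathrm{OLE}(x_0,a,m,\delta)$
>
> **Input:** initial point $x_0\in\mathcal X$; radius $a$; sample size $m$; tolerance $\delta$
>
> 1. Simulate $x_0$. Set $\mathcal Q\leftarrow\{x_0\}$ and $\hat{\mathcal A}\leftarrow\emptyset$.
> 2. If $\mathcal Q=\emptyset$, return $\hat{\mathcal A}$. Otherwise remove from $\mathcal Q$ a point $x$ with least $\bar G_1(x)$.
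> 3. If some $y\in\hat{\mathcal A}$ has $\bar G(y)+2\delta\mathbf 1<\bar G(x)$, discard $x$ and go to Step 2.
> 4. Add $x$ to $\hat{\mathcal A}$. Simulate each feasible point of $\mathcal N_a(x)$ not simulated before, and add it to $\mathcal Q$. Go to Step 2.

## 5. Local-to-Global Behavior

### 5.1. Preliminaries and Assumptions

Each assumption below refers to a constant $\kappa\ge1$ and a set $\mathcal U\subseteq\mathbb R^q$. In both, the objectives are convex on $\mathbb R^q$ and twice continuously differentiable near $\mathcal U$. Our results need only one of the two.

**Assumption 1 (aligned curvature).** There are a symmetric matrix $H$ with $I\preceq H\preceq\kappa I$ and constants $\theta_k\ge0$, not all zero, such that $g_k$ is affine if $\theta_k=0$, and otherwise

$$(1-\eta)\theta_kH\preceq\nabla^2g_k(x)\preceq(1+\eta)\theta_kH\quad\text{for all }x\in\mathcal U,\qquad\text{where }\eta=\frac1{5(q+1)}.$$

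**Assumption 2 (low dimension).** Either $q\le2$ or $(q,d)=(3,2)$. For each $k$ there are $\theta_k>0$ and a symmetric $H_k$ with $I\preceq H_k\preceq\kappa I$ such that $\|\theta_k^{-1}\nabla^2g_k(x)-H_k\|\le\eta_0(d,\kappa)$ on $\mathcal U$.

Define

$$a^*=36q\sqrt\kappa\ \text{ under Assumption 1},\qquad a^*=a_0(d,\kappa)\ \text{ under Assumption 2}.$$

The constants $\eta_0(d,\kappa)>0$ and $a_0(d,\kappa)<\infty$ are fixed in Appendix A.2. Assumption 2 imposes no relation among the $H_k$.

We call an objective *curved* if $\theta_k>0$, and we require $\varphi$ to give positive weight to a curved objective. A level $\tau$ is *admissible* if $\mathcal S=\mathcal S(\tau)$ has finite diameter $D$ and one of the assumptions holds on the set $\mathcal U$ of points within distance $(q+1)D$ of $\mathcal S$.

**Lemma 1.** *Let $\tau$ be admissible and let $x\in\mathcal E^\circ\cap\mathcal S$. Then at least one of the following holds:*

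*(i) every $y$ with $\varphi(y)\le\varphi(x)$ is within distance $a^*$ of $x$;*

*(ii) there is $x'\in\mathbb Z^q$ with $\varphi(x')<\varphi(x)$ such that every lattice point weakly dominating $x'$ is within distance $a^*$ of $x$.*

**Lemma 2.** *Let $\tau$ be admissible, let $a\ge a^*$, and let $\mathcal X$ be a box containing $\mathcal E^\circ\cap\mathcal S$. If $\mathcal W$ is $a$-closed up to level $\tau$, then $\mathcal E^\circ\cap\mathcal S\subseteq\mathcal N_a(\mathcal W)$. Consequently, every lattice point of $\mathcal S$ is weakly dominated by a member of $\mathcal W$.*

### 5.2. Exactness of Bounded Neighborhoods

**Theorem 1.** *Let Assumption 1 or 2 hold on $\mathbb R^q$, let $\mathcal X$ be $\mathbb Z^q$ or any box containing $\mathcal E^\circ$, and let $a\ge a^*$. Then*

*(a) $\mathcal E$ is the only $\mathcal N_a$-local efficient set;*

*(b) every $\mathcal N_a$-local weakly efficient set $\mathcal W$ satisfies $g(\mathcal E)\subseteq g(\mathcal W)$ and $\mathcal W\subseteq\mathcal E^{\rm w}$;*

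*(c) any two points of $\mathcal E$ are joined by a path in $\mathcal E$ with steps of length at most $a^*$.*

Ties in objective values are allowed. The theorem covers the example in C.1 with one radius for all $n$. It also covers the objectives $(f(x),Ax)$, where $f$ is a strongly convex quadratic and $A$ is any real matrix. In contrast with C.2, the radius does not depend on $A$.

The radius must grow with $q$, even if all objectives are equal. For $\kappa>1$, take $g_k(x)=(x-c)^\top H(x-c)$ with $H=\kappa I-(\kappa-1)\mathbf 1\mathbf 1^\top/q$. When $c=\mathbf 1/2$, the only lattice minimizers are $0$ and $\mathbf 1$. After moving $c$ slightly toward $\mathbf 1$, the set $\{0\}$ is a non-global local efficient set for every $a<\sqrt q$.

### 5.3. Smooth Objectives on Fine Lattices

We now let the Hessians vary. Let $\Omega\subset\mathbb R^q$ be a product of compact intervals with nonempty interior. Let $F_1,\ldots,F_d$ be convex on $\mathbb R^q$ and twice continuously differentiable near $\Omega$. The problem at resolution $n$ has objectives $g(x)=F(x/n)$, feasible set $\mathbb Z^q\cap n\Omega$, and efficient set $\mathcal E_n$.

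An interior point $c$ of $\Omega$ is *regular* if it minimizes a nonnegative weighted sum of the $F_k$ with positive weight on a non-affine objective, and one of the following holds:

1. $F$ satisfies Assumption 1 on $\{c\}$, with strict matrix inequalities.
2. Either $q\le2$ or $(q,d)=(3,2)$, and each $\nabla^2F_k(c)$ is positive definite with condition number at most $\kappa$.

The radius $a^*$ is that of Assumption 1 or 2, respectively.

**Theorem 2.** *Let $a\ge a^*$.*

*(a) Each regular point has a neighborhood $\mathcal O$ such that, for all large $n$, every $\mathcal N_a$-local efficient set $\mathcal L$ satisfies $\mathcal L\cap n\mathcal O=\mathcal E_n\cap n\mathcal O$.*

*(b) If all $F_k$ are strictly convex and every efficient point of $F$ on $\Omega$ is regular, then $a$ is exact for all large $n$.*

The first condition holds whenever $F_k=\theta_kf+\ell_k$, where the $\theta_k\ge0$ are not all zero, each $\ell_k$ is affine, and $\nabla^2f(c)$ is positive definite with condition number at most $\kappa$. Thus Part (a) covers a smooth strongly convex performance measure traded against any number of linear costs.

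### 5.4. When Alignment Is Needed

**Theorem 3.** *Fix $q\ge1$ and $d\ge2$. The following are equivalent:*

*(a) for every $\kappa$, some finite radius is exact for all problems on $\mathbb Z^q$ with $d$ strongly convex quadratic objectives whose Hessians have condition number at most $\kappa$;*

*(b) $q\le2$ or $(q,d)=(3,2)$.*

In three variables, therefore, a bounded neighborhood suffices for two quadratic objectives but not for three.

### 5.5. Unit Neighborhoods

**Theorem 4.**

*(a) If $\mathcal X$ is a finite box in $\mathbb Z^2$ and each objective is a convex function of $x_1$ plus a convex function of $x_2$, then $a=1$ is exact.*

*(b) Let $\mathcal X=\mathbb Z^q$ and $g_k(x)=(x-np_k)^\top H(x-np_k)$ with $H$ positive definite. Suppose no nonzero $v\in\mathbb Z^q$ satisfies $v^\top H(p_k-p_1)=0$ for all $k$. Then $|\mathcal L\cap\mathcal E_n|/|\mathcal E_n|\to1$ as $n\to\infty$, uniformly over $\mathcal N_1$-local efficient sets $\mathcal L$.*

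Part (a) proves the uniqueness that Cooper et al. observed in Test Problem A, and it applies to every sample path of that problem. The condition in Part (b) holds for almost all $p_1,\ldots,p_d$.

### 5.6. Global Convergence and Sampling Efficiency

Suppose that $\mathcal X$ is finite, all variances are finite, each objective takes distinct values at distinct feasible points, sample sizes increase to infinity, and search budgets are eventually non-binding. Under these conditions, Cooper et al. (2020, Theorem 1(c)) show that with probability one, the output of R-PERLE ($d=2$) or R-MinRLE ($d\ge2$) is an $\mathcal N_a$-local efficient set in all sufficiently late iterations. The next statement follows immediately.

**Corollary 1.** *Under these conditions and those of Theorem 1, 2(b) (with $n$ large), or 4(a), the output of either algorithm equals the global efficient set in all sufficiently late iterations, with probability one.*

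Only the true objectives need to be convex here, not their sample paths. The same is true of our finite-sample result. Define the nearly efficient set

$$\mathcal E(\epsilon)=\{x\in\mathcal X:\text{ no }y\in\mathcal X\text{ has }g(y)+\epsilon\mathbf 1<g(x)\}.$$

**Theorem 5.** *Let the conditions of Theorem 1 hold with all objectives curved. Suppose the replications at each point are i.i.d. and each error $G_k(x,\xi)-g_k(x)$ is sub-Gaussian with variance proxy $\sigma^2$. Dependence across points and objectives is arbitrary. For $\delta>0$, put*

$$\epsilon=4\delta+g_1(x_0)-\min_{\mathcal X}g_1,\qquad K=|\mathcal N_a(\mathcal E(\epsilon))\cap\mathcal X|\le(2a+1)^q|\mathcal E(\epsilon)|.$$

*With probability at least $1-2dK\exp(-m\delta^2/(2\sigma^2))$, OLE stops after at most $mK$ replications and returns a set with $\mathcal E\subseteq\hat{\mathcal A}\subseteq\mathcal E(\epsilon)$.*

For fixed $q$ and $a$, the number of simulated points is linear in $|\mathcal E(\epsilon)|$, whatever the number of objectives or the size of $\mathcal X$. Common random numbers are permitted. Finding a good $x_0$ is a single-objective problem.

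## 6. Concluding Remarks

For convex lattice problems with aligned curvature and non-binding bounds, a bounded neighborhood certifies the whole efficient set, although it cannot certify individual points. For strongly convex quadratics, alignment can be dropped exactly when $q\le2$ or $(q,d)=(3,2)$.

Three limitations remain. We treat binding constraints only in Theorem 4(a), and through the interior statement of Theorem 2(a). The constants in Assumption 2 come from a compactness argument and are not explicit. Finally, a neighborhood of radius $36q\sqrt\kappa$ is too large to enumerate unless $q$ is small. For fixed $\kappa>1$, the best order of the radius lies between $\sqrt q$ and $q$.

---

# Appendices

## A. Proof of Lemma 1

Divide each curved $g_k$ by $\theta_k$, which preserves dominance. Rescale $\varphi$ and $\tau$ so that the curved objectives have total weight one in $\varphi$. On the convex set $\mathcal U$, the Hessians of $\varphi$ and of each curved objective then lie between $\frac12I$ and $2\kappa I$. If $D\le a^*$, then (i) holds, so assume $D>a^*$.

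Let $\mathcal V$ be the set of steps $v\in\mathbb Z^q$ that increase no affine objective. This set is closed under addition. Define

$$s_y(v)=\max_{k\text{ curved}}\{g_k(y+v)-g_k(y)\}.$$

Then $y+v$ weakly dominates $y$ if and only if $v\in\mathcal V$ and $s_y(v)\le0$. Since $x$ is efficient and the weights are nonnegative,

$$s_x(v)\ge0\quad\text{and}\quad\varphi(x+v)-\varphi(x)\le s_x(v)\qquad\text{for all }v\in\mathcal V.\tag{1}$$

If $\varphi(x')<\varphi(x)$ and $x'+v$ weakly dominates $x'$, then both points lie in $\mathcal S$. So in proving (ii), only steps $v\in\mathcal V$ with $\|v\|\le D$ matter.

### A.1. Proof under Assumption 1

Write $\langle u,v\rangle=u^\top Hv$ and $|v|=\langle v,v\rangle^{1/2}\ge\|v\|$. Put

$$\rho=\tfrac12\sqrt{\kappa q},\qquad B=2\rho\sqrt{2(q+1)},\qquad R=8B.$$

Every real vector is within $\rho$ of a lattice vector in the norm $|\cdot|$. Also $\rho\le B/4$, $\eta\le1/10$, and $18B\le a^*$.

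Integrating the Hessian of a curved objective over a parallelogram in $\mathcal U$ gives

$$\big|g_k(y+u+v)-g_k(y+u)-g_k(y+v)+g_k(y)-\langle u,v\rangle\big|\le\eta|u||v|.\tag{2}$$

Choose $\gamma\ge0$ and $\hat v_0$ with $|\hat v_0|=1$ so that $\nabla\varphi(x)^\top v=-\gamma\langle\hat v_0,v\rangle$ for all $v$. For $x+v\in\mathcal U$,

$$\tfrac{1-\eta}2|v|^2\le\varphi(x+v)-\varphi(x)+\gamma\langle\hat v_0,v\rangle\le\tfrac{1+\eta}2|v|^2.\tag{3}$$

If $\gamma<R$, then $\varphi(y)\le\varphi(x)$ implies $|y-x|\le2R/(1-\eta)<18B$, so (i) holds. Assume henceforth that $\gamma\ge R$.

List the steps $v\in\mathcal V$ with $|v|>R$ and $\|v\|\le D$ as $v_1,\ldots,v_N$. Put $\hat v_j=v_j/|v_j|$, $\hat s_j=s_x(v_j)/|v_j|\ge0$, and $\hat s_0=0$.

*Step 1: the directions cannot nearly cancel unless their slacks are large.* We claim that every $\alpha=(\alpha_0,\ldots,\alpha_N)\in[0,R]^{N+1}$ with at most $q+1$ nonzero entries satisfies

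$$\Big|\sum_j\alpha_j\hat v_j\Big|^2\ge\tfrac45\|\alpha\|^2-4\sum_j\alpha_j\hat s_j.\tag{4}$$

Let $J$ be any set of indices $j\ge1$ with $\alpha_j>0$. The sum $\sum_{j\in J}v_j$ belongs to $\mathcal V$. Add its terms one at a time and apply (2); all parallelograms used lie within $(q+1)D$ of $x$. Together with (1), this gives

$$0\le s_x\Big(\sum_{j\in J}v_j\Big)\le\sum_{j\in J}s_x(v_j)+\sum_{i<j\text{ in }J}\big(\langle v_i,v_j\rangle+\eta|v_i||v_j|\big).$$

Now include each $j\ge1$ in $J$ independently with probability $\alpha_j/|v_j|\le1$. Taking expectations,

$$0\le\sum_j\alpha_j\hat s_j+\sum_{1\le i<j}\alpha_i\alpha_j\big(\langle\hat v_i,\hat v_j\rangle+\eta\big).$$

By (1) and (3), $\gamma\langle\hat v_0,\hat v_j\rangle\ge-\hat s_j$. Since $\alpha_0\le\gamma$, also $\alpha_0\langle\hat v_0,\hat v_j\rangle\ge-\hat s_j$. Expanding the square therefore yields

$$\Big|\sum_j\alpha_j\hat v_j\Big|^2\ge\|\alpha\|^2-\eta\Big(\sum_j\alpha_j\Big)^2-4\sum_j\alpha_j\hat s_j.$$

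As $(\sum_j\alpha_j)^2\le(q+1)\|\alpha\|^2$, inequality (4) follows.

*Step 2: one short real move gives every direction a margin.* Let $b_0=B/\sqrt2$ and $b_j=2\rho$ for $j\ge1$. We claim there is $u\in\mathbb R^q$ with

$$|u|\le2B\quad\text{and}\quad\hat s_j+\langle u,\hat v_j\rangle\ge b_j\quad\text{for }j=0,\ldots,N.\tag{5}$$

If not, the minimax theorem gives a probability vector $\alpha$ with

$$\sum_j\alpha_j\hat s_j+2B\Big|\sum_j\alpha_j\hat v_j\Big|<\sum_j\alpha_jb_j.\tag{6}$$

Minimizing $\sum_j\alpha_j(\hat s_j-b_j)$ over probability vectors with $\sum_j\alpha_j\hat v_j$ fixed is a linear program with $q+1$ equality constraints. So we may assume that $\alpha$ has at most $q+1$ nonzero entries.

Inequality (6) is homogeneous, so rescale to $\|\alpha\|=R$. By Cauchy–Schwarz, its right side is at most $R\,(b_0^2+4\rho^2(q+1))^{1/2}=RB$. Hence $\sum_j\alpha_j\hat s_j<R^2/8$ and $|\sum_j\alpha_j\hat v_j|<R/2$. Then (4) gives $\frac14>\frac45-\frac12$, a contradiction.

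*Step 3: rounding.* Choose $z\in\mathbb Z^q$ with $|z-u|\le\rho$, and set $x'=x+z$. Then $|z|\le2B+\rho\le9B/4<D$, and

$$\eta|z|\le\rho\,\frac{4\sqrt{2(q+1)}+1}{5(q+1)}<\rho.$$

By (5), $\langle\hat v_0,z\rangle\ge B/\sqrt2-B/4>0.45B$. So (3) gives

$$\varphi(x')-\varphi(x)\le-3.6B^2+0.55(9B/4)^2<0.$$

For $j\ge1$, inequalities (2) and (5) give

$$s_{x'}(v_j)\ge|v_j|\big(\hat s_j+\langle z,\hat v_j\rangle-\eta|z|\big)\ge|v_j|(\rho-\eta|z|)>0.$$

Thus a lattice point $x'+v$ can weakly dominate $x'$ only if $|v|\le R$. Such a point is within $R+9B/4<a^*$ of $x$, which proves (ii). $\square$

### A.2. Proof under Assumption 2

We show that one may take $\eta_0=t^{-2}$ and $a_0=4t^3$ for an integer $t\ge4\kappa$ that is large enough in terms of $d$ and $\kappa$. Here $\mathcal V=\mathbb Z^q$, and (2) holds with $u^\top H_kv$ in place of $\langle u,v\rangle$ and with error $t^{-2}\|u\|\|v\|$.

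Let $\gamma=\|\nabla\varphi(x)\|$. If $\gamma<t^3$, then (i) follows from $\nabla^2\varphi\succeq\frac12I$. Otherwise, list the lattice vectors with $t^3<\|v\|\le D$ as $v_1,\ldots,v_N$. Let objective $k_j$ attain the maximum in $s_x(v_j)$, and put

$$\hat v_j=v_j/\|v_j\|,\qquad\hat s_j=s_x(v_j)/\|v_j\|,\qquad h_j=H_{k_j}\hat v_j.$$

Also put $h_0=-\nabla\varphi(x)/\gamma$ and $\hat s_0=0$.

*Claim.* For $t$ large enough in terms of $d$ and $\kappa$, there is $u$ with $\|u\|\le t$ and $\hat s_j+u^\top h_j\ge2\kappa$ for all $j$.

Given the claim, round $u$ to $z\in\mathbb Z^q$ with $\|z-u\|<1$, and let $x'=x+z$. Since $\|h_j\|\le\kappa$, we have $\hat s_j+z^\top h_j\ge1$ for all $j$. Hence

$$\varphi(x')-\varphi(x)\le-t^3+\kappa(t+1)^2<0,\qquad\frac{s_{x'}(v_j)}{\|v_j\|}\ge1-\frac{t+1}{t^2}>0.$$

Every lattice point weakly dominating $x'$ is therefore within $t^3+t+1\le a_0$ of $x$, and (ii) holds.

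*Proof of the claim.* Suppose it fails along a sequence $t\to\infty$, each term with its own problem and point $x$. As in Step 2, there are probability vectors with at most $q+1$ nonzero entries such that

$$\sum_j\alpha_j\hat s_j+t\Big\|\sum_j\alpha_jh_j\Big\|<2\kappa.$$

Relabel the supports and pass to a subsequence on which $q$ and the indices $k_j$ are constant and the weights, unit vectors, and matrices converge. Denote limits by bars. Let $J$ be the set of $j\ge1$ with $\bar\alpha_j>0$. For $j\in J$ the numbers $\hat s_j$ stay bounded, and

$$\bar\alpha_0\bar h_0+\sum_{j\in J}\bar\alpha_j\bar H_{k_j}\bar v_j=0,\tag{7}$$

where $\bar v_j=\lim\hat v_j$. In particular $J\ne\emptyset$. We record three facts.

First, for $j\in J$ and every $k$, strong convexity gives $\nabla g_k(x)^\top\hat v_j\le\hat s_j-t^3/4\to-\infty$. So $\|\nabla g_k(x)\|\to\infty$. We may assume that $p_k=\nabla g_k(x)/\|\nabla g_k(x)\|$ converges, and then

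$$\bar p_k^\top\bar v_j\le0,\qquad\bar h_0^\top\bar v_j\ge0.$$

Second, no vector $w$ has $\bar p_k^\top w<0$ for all $k$. Otherwise some integer vector $w$ does, and $x+w$ strictly dominates $x$ for large $t$.

Third, for $i,j\in J$, apply (2) to $s_x(v_i+v_j)\ge0$, divide by $\|v_i\|\|v_j\|$, and take limits. This gives

$$\max_k\ \bar v_i^\top\bar H_k\bar v_j\ge0.\tag{8}$$

In particular, no two of the $\bar v_j$ are opposite.

*Case $q\le2$.* By the second fact, the convex cone $\{w:\bar p_k^\top w\le0\text{ for all }k\}$ has empty interior, so it lies in a line. Hence all $\bar v_j$ equal one unit vector. Its inner product with the left side of (7) is positive, a contradiction.

*Case $(q,d)=(3,2)$.* The second fact, applied to $w=-(\bar p_1+\bar p_2)$, forces $\bar p_2=-\bar p_1$. So all $\bar v_j$ lie in the plane orthogonal to $\bar p_1$.

For large $t$, the vector $-(p_1+p_2)$ has positive inner product with each $\hat v_j$, $j\in J$, and it is orthogonal to $p_1-p_2$. Normalizing and taking a further subsequence gives a unit vector $\omega$ in that plane with $\omega^\top\bar v_j\ge0$. Thus the $\bar v_j$ lie in a closed half-plane. Since no two are opposite, they lie in the pointed cone spanned by two of them, which may coincide.

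Apply (8) to these two vectors, and say the maximum is attained at $k=1$. Then $w^\top\bar H_1w'\ge0$ for all $w,w'$ in the cone. With $w_k=\sum_{j\in J:\,k_j=k}\bar\alpha_j\bar v_j$, equation (7) reads

$$\bar\alpha_0\bar h_0+\bar H_1w_1+\bar H_2w_2=0.$$

The inner product with $w_2$ is a sum of three nonnegative terms, so $w_2=0$. The inner product with $w_1$ then gives $w_1=0$. This is impossible because the cone is pointed and $J\neq\emptyset$. $\square$

## B. Proof of Lemma 2

Normalize as in Appendix A. If $D\le a$, the result holds because $\mathcal W$ meets $\mathcal S$. So assume $D>a$. Let $w$ minimize $\varphi$ over $\mathcal W$; it exists because $\mathcal W\cap\mathcal S$ is finite and nonempty. By closedness, no feasible point of $\mathcal N_a(w)$ has a smaller value of $\varphi$.

We first show that $w$ minimizes $\varphi$ over $\mathbb Z^q$. Otherwise some $y\in\mathcal E^\circ\cap\mathcal S\subseteq\mathcal X$ has $\varphi(y)<\varphi(w)$. Put $\ell=\sqrt{\kappa q}$, so that $\|y-w\|>a\ge2\ell$. Let $p$ be the point of the segment $[w,y]$ at distance $\ell$ from $w$. Strong convexity gives

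$$\varphi(p)<\varphi(w)-\tfrac14\ell(\|y-w\|-\ell)<\varphi(w)-\kappa q/4.$$

Round each coordinate of $p$ up or down at random so that the result $P$ has mean $p$. Then $P\in\mathcal X\cap\mathcal N_a(w)$, because $\mathcal X$ is a box. Moreover,

$$\mathbb E[\varphi(P)]\le\varphi(p)+\kappa\,\mathbb E\|P-p\|^2\le\varphi(p)+\kappa q/4<\varphi(w).$$

Some outcome of $P$ therefore improves on $w$, a contradiction.

Now let $x\in\mathcal E^\circ\cap\mathcal S$. By induction on the finitely many values of $\varphi$, assume that every point of $\mathcal E^\circ$ with a smaller value lies in $\mathcal N_a(\mathcal W)$. By closedness, every lattice point with a smaller value is then weakly dominated by a member of $\mathcal W$.

Apply Lemma 1. In case (i), $\|w-x\|\le a$. In case (ii), some member of $\mathcal W$ weakly dominates $x'$, and that member is within distance $a$ of $x$. In both cases $x\in\mathcal N_a(\mathcal W)$. $\square$

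## C. Proof of Theorem 1

Let $\varphi$ be a curved objective. Its level sets are bounded, so every level is admissible. Every lattice point is weakly dominated by a point of $\mathcal E^\circ\subseteq\mathcal X$. Hence $\mathcal E=\mathcal E^\circ$, and $\mathcal E$ is an $\mathcal N_a$-local efficient set. Letting $\tau\to\infty$ in Lemma 2 shows that $\mathcal E\subseteq\mathcal N_a(\mathcal W)$ for every set $\mathcal W$ of either kind in Definition 1.

*Part (a).* A local efficient set must therefore contain $\mathcal E$. Any other member would be dominated by a point of $\mathcal E$, so there is none.

*Part (b).* Each $x\in\mathcal E$ is weakly dominated by a member of $\mathcal W$, which must have the same image as $x$. A member of $\mathcal W$ that is strictly dominated by a feasible point would then be strictly dominated by another member. So $\mathcal W\subseteq\mathcal E^{\rm w}$.

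*Part (c).* Suppose $x\in\mathcal E$ does not minimize $\varphi$ on $\mathbb Z^q$. Lemma 1 gives an efficient point within $a^*$ of $x$ with smaller $\varphi$: an efficient minimizer in case (i), or an efficient point weakly dominating $x'$ in case (ii). Finitely many such steps lead to a minimizer. At a minimizer case (i) must hold, so any two efficient minimizers are within $a^*$ of each other. $\square$

## D. Proof of Theorem 2

*Part (a).* Let $c$ be regular, with weighted sum $\Psi$, and put $\varphi(x)=\Psi(x/n)$. By continuity, $F$ satisfies Assumption 1 or 2 on a ball about $c$ inside $\Omega$. The function $\Psi$ is convex, and strongly convex near its minimizer $c$, so its level sets shrink to $c$ as $\tau\downarrow\Psi(c)$.

Fix $\tau>\Psi(c)$ such that the level set, enlarged by $q+1$ times its diameter, lies in this ball. Rescaling by $n$ changes only the constants $\theta_k$. Hence $\tau$ is admissible for every $n$, and $\mathcal S\subset n\Omega$. Let $\mathcal O=\{\Psi<\tau\}$.

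We claim that every local efficient set meets $\mathcal S$ when $n$ is large. Otherwise, choose sets that miss $\mathcal S$ along a sequence $n\to\infty$, and let $w_n$ minimize $\varphi$ over them. No feasible point $w_n\pm e_i$ has a smaller value of $\varphi$. Pass to a subsequence with $w_n/n\to c'$.

By the mean value theorem, $\partial_i\Psi(c')\ge0$ unless $c'_i$ is at its upper bound, and $\partial_i\Psi(c')\le0$ unless it is at its lower bound. So $c'$ minimizes $\Psi$ on $\Omega$. This contradicts $\Psi(c')\ge\tau>\Psi(c)$.

For large $n$, Lemma 2 now gives $\mathcal E^\circ\cap\mathcal S\subseteq\mathcal L$. Every other lattice point of $\mathcal S$ is dominated by one of these points, so it belongs to neither $\mathcal L$ nor $\mathcal E_n$.

*Part (b).* By strict convexity, the efficient set of $F$ on $\Omega$ equals its weakly efficient set, which is compact. Cover it by finitely many open sets $\mathcal O$ from Part (a).

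If $x_n\in\mathcal E_n$ and $x_n/n\to c'$, then $c'$ is weakly efficient. Indeed, if $y\in\Omega$ strictly dominated $c'$, then feasible lattice points near $ny$ would dominate $x_n$ for large $n$. Hence the sets $n\mathcal O$ cover $\mathcal E_n$ for large $n$. Part (a) gives $\mathcal E_n\subseteq\mathcal L$, and so $\mathcal L=\mathcal E_n$. $\square$

## E. Proof of Theorem 3

Theorem 1 shows that (b) implies (a). For the converse, repeating an objective does not change dominance. So it is enough to treat $d=3$ with $q\ge3$, and $d=2$ with $q\ge4$. Put $r=q-1$.

*Step 1: a small configuration.* We construct strongly convex quadratics $Q_k$ on $\mathbb R^r$, with Hessians $A_k$ and $Q_k(0)=0$, that have two properties.

**P1.** $\max_kQ_k(y)\ge0$ for all $y\in\mathbb Z^r$.

**P2.** For $j$ in an index set containing 1, there are objectives $k_j$ and weights $\alpha_j>0$ such that $Q_{k_j}(e_j)=0$, $Q_k(e_j)=-1$ for $k\ne k_j$, and $\sum_j\alpha_jA_{k_j}e_j=0$.

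For $r=2$ and $d=3$, take

$$Q_1(y)=y_1^2-2y_1y_2+2y_2^2-y_1-3y_2,\qquad Q_2(y_1,y_2)=Q_1(y_2,y_1),$$

$$Q_3(y)=3(y_1+y_2)^2-5(y_1+y_2)+(y_1-y_2)^2.$$

On $\mathbb Z^2$, $Q_3$ is negative only at $e_1$ and $e_2$, where $Q_1$ and $Q_2$ vanish, respectively. This gives P1. Property P2 holds with $k_1=1$ and $k_2=2$, since $A_1e_1=(2,-2)=-A_2e_2$.

For $r=3$ and $d=2$, write $C(s)=s(s-1)/2$ and take

$$Q_1(y)=C(y_1)+10^6\big(C(y_2)+C(y_3)\big)+2y_1y_2-782y_1y_3+800y_2y_3-y_2-y_3,$$

$$Q_2(y)=88\big(C(y_1)+C(y_2)+C(y_3)\big)-10y_1y_2+y_1y_3-10y_2y_3-y_1.$$

Both Hessians are positive definite: $A_2$ is strictly diagonally dominant, and so is the Schur complement of the first entry of $A_1$. Property P2 holds with $(k_1,k_2,k_3)=(1,2,2)$, because

$$A_1e_1+A_2e_2+9A_2e_3=(1,2,-782)+(-10,88,-10)+9(1,-10,88)=0.$$

To check P1, first let $y\notin\{0,1\}^3$ and $\mu=\max_i|y_i|$. Some $C(y_i)$ is at least $\mu^2/4$, so $Q_2(y)\ge22\mu^2-22\mu^2=0$. Apart from $0$ and the $e_j$, the remaining points are covered by

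$$Q_2(1,0,1)=0,\quad Q_1(1,1,0)=1,\quad Q_1(0,1,1)=798,\quad Q_1(1,1,1)=18.$$

For larger $r$, add the squares of the new coordinates to every $Q_k$. This preserves P1 and P2.

*Step 2: stretching the configuration.* Fix $a$, and let $N>a$ be an integer. In $\mathbb Z^q$, put

$$p=(N^r,\ldots,N,1),\qquad v_j=Ne_{j+1}-e_j\quad(j=1,\ldots,r).$$

The vectors $v_1,\ldots,v_r,e_q$ form a basis of $\mathbb Z^q$, with $p^\top v_j=0$ and $p^\top e_q=1$. So the $v_j$ generate all lattice points orthogonal to $p$.

Let $\mathcal Z=\mathcal N_a(0)\setminus\{0\}$. For $z\in\mathcal Z$ we have $p^\top z\ne0$, because the last nonzero coordinate of $z$ is not divisible by $N$.

Define a linear map $T:\mathbb R^q\to\mathbb R^r$ by $Tv_j=Ne_j$ and $Te_1=w$, where $w$ is still to be chosen. Then $Te_{j+1}=e_j+Te_j/N$. When $w=0$ and $N\to\infty$, the map $x\mapsto(Tx,p^\top x/N^r)$ tends to a coordinate permutation. Fix $N>2a\max_k\|A_k\|$ so large that this map has singular values in $[1/2,2]$ for all small $w$.

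For $z\in\mathcal Z$, the vector $Tz$ is a constant plus $(p^\top z/N^r)w$. So we can choose a small $w$ with $(Tz)^\top A_{k_1}e_1\ne0$ for all $z\in\mathcal Z$. By P2, each $z\in\mathcal Z$ then has an index $j$ with

$$(Tz)^\top A_{k_j}e_j<0.\tag{9}$$

*Step 3: the objectives.* Choose $M\ge-N^2\min_k\min_{\mathbb R^r}Q_k$. Set $M_1=M$, $M_2=-M$, and $M_3=0$, and define

$$f_k(x)=N^2Q_k(Tx/N)+(p^\top x/N^r)^2+M_k\,p^\top x,\qquad g_k(x)=f_k(x)+\epsilon\|x\|^2,$$

where $0<\epsilon\le1$. The condition numbers of the Hessians are bounded by a constant independent of $a$.

We have $\max_kf_k\ge0$ on $\mathbb Z^q$. This follows from P1 when $p^\top x=0$, and from the choice of $M$ when $|p^\top x|\ge1$. Since $g(0)=0$, no other lattice point weakly dominates $0$. So $0\in\mathcal E$.

For $z\in\mathcal Z$ and $j$ as in (9),

$$f_k(z+v_j)-f_k(z)=N^2Q_k(e_j)+N(Tz)^\top A_ke_j<0\quad\text{for all }k.$$

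For $k=k_j$ this is (9), and for $k\ne k_j$ it follows from $N>2a\|A_k\|$. Since $\mathcal Z$ is finite, for small $\epsilon$ every $z\in\mathcal Z$ is strictly dominated under $g$ by a point $z+v_j$. That point is nonzero because $\|v_j\|>a$.

Let $\mathcal L$ be the efficient set of $g$ on $\mathbb Z^q\setminus\{0\}$. It dominates every nonzero lattice point outside it. It contains no point of $\mathcal Z$, so $0\notin\mathcal N_a(\mathcal L)$. Thus $\mathcal L$ is an $\mathcal N_a$-local efficient set on $\mathbb Z^q$ whose image omits the Pareto point $g(0)$. $\square$

## F. Proof of Theorem 4

*Part (a).* Let $\varphi=\sum_kg_k$, and let $\mathcal L$ be an $\mathcal N_1$-local efficient set. A minimizer of $\varphi$ over $\mathcal L$ has no better feasible neighbor, so by separability and convexity it minimizes $\varphi$ over $\mathcal X$. The minimizers of $\varphi$ are efficient and form a box, so all of them lie in $\mathcal L$. By induction on $\varphi$, it suffices to show that any other $x\in\mathcal E$ has an efficient neighbor with smaller $\varphi$.

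Write $g(x+(s,t))-g(x)=U(s)+V(t)$, where $U$ and $V$ are componentwise convex and vanish at $0$. After reflecting coordinates, $\mathbf 1^\top U$ and $\mathbf 1^\top V$ are nonnegative at feasible negative arguments. After exchanging coordinates if needed, $x+e_1$ is feasible and $\mathbf 1^\top U(1)<0$.

If $x+e_1$ is efficient, we are done. Otherwise $U(s)+V(t)\le U(1)$ for some feasible $x+(s,t)$. If $s\ge1$, then $U(s-1)\leqq U(s)-U(1)$, so $x+(s-1,t)$ would dominate $x$. Hence $s\le0$. It follows that $\mathbf 1^\top V(t)<0$, so $t\ge1$ and $\mathbf 1^\top V(1)<0$. Convexity gives $U(s)\geqq sU(1)$ and $V(t)\geqq tV(1)$, and therefore

$$tV(1)\le(1-s)U(1).$$

The point $x+e_2$ is feasible and has smaller $\varphi$ than $x$. If it is also not efficient, the same argument gives $s'\ge1$ and $t'\le0$ with $s'U(1)\le(1-t')V(1)$.

Combining the two inequalities yields $cU(1)\le0$, where $c=s't-(1-s)(1-t')$. Summing components shows that $c>0$. So $U(1)\le0$, and $x+e_1$ dominates $x$, a contradiction.

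*Part (b).* Use $\langle u,v\rangle=u^\top Hv$ and its norm $|\cdot|$. Here

$$s_x(v)=2\langle x,v\rangle+|v|^2-2n\min_k\langle p_k,v\rangle$$

is affine in $x$. Therefore $\mathcal K=\{x\in\mathbb R^q:s_x(v)\ge0\text{ for all }v\in\mathbb Z^q\}$ is closed and convex. Taking $v=\pm e_i$ shows that it is bounded. It contains $\mathcal E_n$, and every lattice point in its interior is efficient.

Let $c$ be the average of the $p_k$, and let $h(v)=\max_k\langle c-p_k,v\rangle$. By hypothesis, $h(v)>0$ for nonzero $v\in\mathbb Z^q$. We have $nc+u\in\mathcal K$ whenever

$$|u|\le\inf_{v\in\mathbb Z^q\setminus\{0\}}\Big(\frac{nh(v)}{|v|}+\frac{|v|}2\Big),$$

and the right side tends to infinity with $n$. So $\mathcal K$ contains a Euclidean ball about $nc$ of radius $r_n\to\infty$.

Let $\mathcal K^\pm$ be the dilations of $\mathcal K$ about $nc$ by the factors $1\pm q/r_n$. Let $\mathcal Y$ be the set of lattice points whose closed centered unit cubes meet $\mathcal K^-$. Every point within distance $q$ of $\mathcal K^-$ lies in $\mathcal K$, so the points of $\mathcal Y$ are interior to $\mathcal K$ and hence efficient. The set $\mathcal Y$ is connected by unit steps, because $\mathcal K^-$ is connected and the centers of the cubes containing any one point are connected by unit steps.

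A minimizer $w$ of $\sum_kg_k$ over $\mathcal L$ has no better neighbor, so $|(H(w-nc))_i|\le H_{ii}/2$ for all $i$. Thus $w\in\mathcal Y$ for large $n$, uniformly in $\mathcal L$, and it follows that $\mathcal Y\subseteq\mathcal L$.

The cubes of $\mathcal Y$ cover $\mathcal K^-$, and those of $\mathcal E_n$ lie in $\mathcal K^+$. Comparing volumes,

$$\frac{|\mathcal L\cap\mathcal E_n|}{|\mathcal E_n|}\ge\Big(\frac{r_n-q}{r_n+q}\Big)^q\to1.\qquad\square$$

## G. Proof of Theorem 5

Each point of $\mathcal E(\epsilon)$ satisfies $g_k(x)\le g_k(x_0)+\epsilon$ for some $k$, so $\mathcal E(\epsilon)$ is finite. By a union bound, with the stated probability every component of $\bar G$ is within $\delta$ of its mean on $\mathcal N_a(\mathcal E(\epsilon))\cap\mathcal X$. We work on this event and take $\varphi=g_1$.

We show by induction that $\hat{\mathcal A}\subseteq\mathcal E(\epsilon)$ throughout the run. The first point retained is $x_0\in\mathcal E(\epsilon)$. While the inclusion holds, all estimates computed are accurate to within $\delta$. So each discarded point is strictly dominated by a member of $\hat{\mathcal A}$.

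Suppose a point $x\notin\mathcal E(\epsilon)$ is removed from $\mathcal Q$. Choose $y\in\mathcal X$ with $g(y)+\epsilon\mathbf 1<g(x)$, and put $\tau=\max\{g_1(y),g_1(x_0)\}$. By the definition of $\epsilon$, we have $\tau<g_1(x)-4\delta$.

Every feasible point of $\mathcal N_a(\hat{\mathcal A})\cap\mathcal S(\tau)$ has been simulated and has a smaller value of $\bar G_1$ than $x$. It has therefore already been retained or discarded. Since $x_0\in\hat{\mathcal A}$, the set $\hat{\mathcal A}$ is $a$-closed up to level $\tau$. By Lemma 2, some $w\in\hat{\mathcal A}$ weakly dominates $y$. Then

$$\bar G(w)+2\delta\mathbf 1\leqq g(y)+3\delta\mathbf 1<g(x)-\delta\mathbf 1\leqq\bar G(x),$$

so $x$ is discarded. This completes the induction, and it shows that at most $K$ points are simulated.

At termination, $\hat{\mathcal A}$ is $a$-closed up to every level $\tau\ge g_1(x_0)$. Lemma 2 gives $\mathcal E\subseteq\mathcal N_a(\hat{\mathcal A})$, so every efficient point has been simulated. None has been discarded, and hence $\mathcal E\subseteq\hat{\mathcal A}$. $\square$
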